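# Martingale Multipliers for Utility-Constrained Irreducible Markov Decision Processes with Discount Factor Near One

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the maximization of one expected utility of the total discounted reward under bounds on other expected utilities. The state space is finite, and every stationary policy gives an irreducible chain. Put $H=1/(1-\beta)$, where $\beta$ is the discount factor. When the constraint functions and the negative of the objective are exponentials of convex Lipschitz functions, we determine the jointly attainable bounds on their log-expectations up to $O(\sqrt H)$, on a scale of order $H$. The dual problem involves the process only through the unconstrained Howard–Matheson value, and its variable is a martingale of risk sensitivities. A deterministic policy achieves the stated accuracy, and for compact action sets the order $\sqrt H$ cannot be improved. For exponential utilities we obtain the limit as $\beta\to1$ and a recursion that computes it. For a scalar reward we give a necessary and sufficient condition for one policy to be asymptotically optimal over a whole interval of risk aversions. For finite action sets, all remaining sign combinations of exponential utilities are treated, with error $O(\sqrt H\log^2H)$.

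**Keywords**—Markov decision processes, Utility constraints, Exponential utility, Vanishing discount, Saddle-point, Martingale multiplier.

## 1. INTRODUCTION AND PROBLEM FORMULATION

Suppose that several people with different attitudes to risk share the reward of one Markov decision process (MDP). Which levels of expected utility can be promised to all of them at once? Kadota, Kurano and Yasuda [1] formulated this as a constrained problem and proved that its Lagrangian has a saddle-point under the Slater condition. For two exponential utilities they reached a recursion in the state, the time and the accumulated reward, and left its efficient solution open.

This paper answers the question to leading order as $\beta\to1$, for finite irreducible MDPs. Let $\mathcal B$ be the discounted reward, and let $\Lambda(\theta)$ be the least growth rate of the exponential moment of order $\theta$ of the undiscounted reward, as in Howard and Matheson [2]. We show that the bounds
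$$(1-\beta)\log E\,e^{\delta_l\mathcal B}\le w_l+o(1),\qquad 0\le l\le k,$$
can be met by one policy for each $\beta$ if and only if
$$E\,w_\iota\ \ge\ E\int_0^\infty\Lambda(e^{-\tau}\lambda_\tau)\,d\tau \tag{1.1}$$
for every random index $\iota$ and every martingale $\lambda_\tau=E(\delta_\iota\mid\mathcal F_\tau)$. Thus the Lagrange multiplier becomes a risk sensitivity that moves at random over time. The movement is essential. Among risk-averse members, multipliers that are constant in time detect no conflict at all, even when the true conflict is of leading order.

For fixed $\beta$, general utilities are handled by adding the accumulated reward to the state [3–5]. Uday Kumar *et al.* [6] approximate the best Markov policy under exponential constraints by truncating the horizon. For the average criterion, Borkar [7] gives linear programs based on stationary policies and a constant multiplier. The vanishing discount limit for a single exponential utility is studied in [8–10]. We know of no earlier determination of this limit for several utilities.

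Several tools are borrowed. Concavification and martingales of beliefs come from repeated games with incomplete information [11], and a functional of the type (1.1) was introduced for continuous-time games by Cardaliaguet and Rainer [12]. Our policy is a regularized form of Blackwell's approachability strategy [13], corrected as in the perturbed test function method [14]. The device in Section 4 of pursuing a target and falling back on a safe policy is used for worst-case constraints in [15].

We now specify the model $(S,\{A(i)\}_{i\in S},q,r)$. The reward may be a vector in $\mathbf R^d$, so that members may also have different rewards. The setting of [1] has $d=1$.

ASSUMPTION 1.

(i) *$S$ is finite, and each $A(i)$ is a nonempty compact metric space.*

(ii) *$q_{ij}(\cdot)$ and $r(i,\cdot,j)$ are continuous, and $|r|\le M$ in the Euclidean norm, where $M>0$.*

(iii) *For every $f\in\prod_iA(i)$, the matrix $q(f)=(q_{ij}(f(i)))$ is irreducible.*

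Let $\Pi$ be the set of randomized history-dependent policies, and fix an initial distribution. The state and action at time $t$ are $X_t$ and $\Delta_t$. For $0<\beta<1$, put
$$\mathcal B_t:=\sum_{s<t}\beta^sr(X_s,\Delta_s,X_{s+1}),\qquad \mathcal B:=\mathcal B_\infty,\qquad H:=\frac1{1-\beta}.$$
The problem of [1] is the following.

**Problem A:** *maximize $E_\pi g(\mathcal B)$ subject to $E_\pi h_l(\mathcal B)\le\alpha_l$ $(1\le l\le k)$.*

ASSUMPTION 2. *We have $g=-e^{\varphi_0}$, $h_l=e^{\varphi_l}$ and $\alpha_l=e^{c_l}$, where*
$$\varphi_l(x)=\max_{(\lambda,b)\in\mathcal A_l}(\lambda\cdot x+b)\qquad(0\le l\le k)$$
*for compact sets $\mathcal A_l\subset\mathbf R^d\times\mathbf R$ on which $|\lambda|\le L$, with $L>0$ fixed.*

Every convex $L$-Lipschitz function has this form on the range of $\mathcal B$. So Assumption 2 covers a risk-averse exponential objective, floors on the expected utilities of other risk-averse exponential members, and positive mixtures of such utilities. With
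$$J_l(\pi):=\log E_\pi e^{\varphi_l(\mathcal B)},$$
Problem A asks us to minimize $J_0$ subject to $J_l\le c_l$ $(1\le l\le k)$.

We need the optimality equation of [2], together with a Lipschitz estimate.

LEMMA 1.1. *Fix $i_0\in S$. For each $\theta\in\mathbf R^d$ there are a unique number $\Lambda(\theta)$ and a unique function $u(\theta,\cdot)$ with $u(\theta,i_0)=0$ such that*
$$\Lambda(\theta)+u(\theta,i)=\min_{a\in A(i)}\log\sum_jq_{ij}(a)\,e^{\theta\cdot r(i,a,j)+u(\theta,j)}. \tag{1.2}$$
*Both vanish at $\theta=0$, and $\Lambda$ is $M$-Lipschitz. On $\{|\theta|\le L\}$ each $u(\cdot,i)$ is $D$-Lipschitz, where $D$ depends only on the model and $L$.*

PROOF. Put $(Tz)_i=\min_a\sum_jq_{ij}(a)e^{\theta\cdot r(i,a,j)}z_j$. Brouwer's theorem, applied to $z\mapsto(z+Tz)/\|z+Tz\|_1$ on the simplex, gives $Tz=\rho z$. If $f$ attains the minima, $z$ is a nonnegative eigenvector of an irreducible matrix. Hence $z>0$ and $\rho>0$, and logarithms give (1.2). The identity $\Lambda(\theta)=\lim n^{-1}\log(T^n\mathbf 1)_i$ gives the assertions about $\Lambda$.

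By compactness, the entries of $\sum_{n<|S|}q(f)^n$ have a positive lower bound independent of $f$. For $|\theta|\le L$ we have $z\ge e^{-2LM}q(f)z$, so $u$ is uniformly bounded there.

Let $|\theta|,|\theta'|\le L$, $w=u(\theta,\cdot)-u(\theta',\cdot)$ and $\epsilon=2M|\theta-\theta'|$. Take $f$ optimal for $\theta'$. The matrix
$$\tilde q_{ij}=q_{ij}(f(i))\exp\{\theta'\cdot r(i,f(i),j)+u(\theta',j)-u(\theta',i)-\Lambda(\theta')\}$$
is stochastic and dominates a fixed positive multiple of $q(f)$. By (1.2), $e^w\le e^\epsilon\tilde qe^w$. Thus $y=1-e^{w-\max w}\ge0$ satisfies $\tilde qy\le y+\epsilon$. Iterating from a state where $y=0$ gives $\max y=O(\epsilon)$. Since $w$ is uniformly bounded and $w(i_0)=0$, we get $|w|=O(\epsilon)$. Taking $\theta=\theta'$ gives uniqueness, and hence $u(0,\cdot)=0$. ∎

Section 2 proves the saddle-point theorem. Section 3 derives (1.1) and decides when risk-averse members can all be served optimally. Section 4 treats the signs not covered by Assumption 2. Assumption 1 is in force throughout.

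## 2. SADDLE-POINT THEOREM WITH MARTINGALE MULTIPLIERS

We first consider one function $\varphi(x)=\max_{\mathcal A}(\lambda\cdot x+b)$, with $\mathcal A$ as in Assumption 2. Let $Z$ be the convex hull of the slopes $\lambda$ that occur in $\mathcal A$.

A *multiplier* consists of random vectors $\lambda_0,\lambda_1,\dots$ and a random point $(\lambda_\infty,b)$ of $\mathcal A$, on an auxiliary probability space, such that
$$\lambda_t=E(\lambda_\infty\mid\lambda_0,\dots,\lambda_t)\qquad(t\ge0).$$
For $\lambda\in Z$ and $x\in\mathbf R^d$, define
$$V_t(\lambda):=\max E\Big[\sum_{s\ge0}\Lambda(\beta^{t+s}\lambda_s)+b\Big],\qquad W_t(x):=\max_{\lambda\in Z}\{\lambda\cdot x+V_t(\lambda)\}, \tag{2.1}$$
where the first maximum is over multipliers with $E\lambda_\infty=\lambda$. We write cav for the least concave majorant on $Z$.

LEMMA 2.1. *The maxima in (2.1) are attained. Each $V_t$ is bounded, concave and upper semicontinuous, and*
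$$V_t(\lambda)=\max_{E\lambda'=\lambda}E\big[\Lambda(\beta^t\lambda')+V_{t+1}(\lambda')\big]=\operatorname{cav}\big[\Lambda(\beta^t\,\cdot)+V_{t+1}\big](\lambda), \tag{2.2}$$
*where $\lambda'$ ranges over random points of $Z$. Each $W_t$ is convex and $L$-Lipschitz, with $|W_t-W_{t+1}|\le LM$ and $|W_t-\varphi|\le LMH\beta^t$.*

PROOF. The laws of multipliers on $Z^{\mathbf N}\times\mathcal A$ are defined by the equations $E[(\lambda_\infty-\lambda_t)F(\lambda_0,\dots,\lambda_t)]=0$ for continuous $F$. They form a convex, weakly compact set, on which the objective and $E\lambda_\infty$ are affine and continuous. This gives the first assertions.

Placing the constant $\lambda$ in front of a multiplier shows that $V_t\ge\Lambda(\beta^t\cdot)+V_{t+1}$. Together with concavity, this gives "$\ge$" in (2.2). Conditioning an optimal multiplier on $\lambda_0$ gives "$\le$". The bounds on $W_t$ follow from $|\Lambda(\beta^t\lambda)|\le LM\beta^t$. ∎

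Put
$$M':=M+D,\qquad\varrho:=M'\sqrt H/L,\qquad\eta:=3M'L\sqrt H .$$
The *feedback policy* of $\mathcal A$ acts as follows. At time $t$, with accumulated reward $x$, it computes the unique point
$$\ell_t(x):=\arg\max_{\lambda\in Z}\Big\{\lambda\cdot x+V_{t+1}(\lambda)-\frac\varrho2|\lambda|^2\Big\}. \tag{2.3}$$
It then takes an action attaining the minimum in (1.2) for $\theta=\beta^t\ell_t(x)$. The policy is deterministic and reaches only finitely many histories at each time.

LEMMA 2.2. *Start the process at time $t$ in any state, with accumulated reward $\mathcal B_t=x$.*

(i) *Every policy satisfies $\log E\,e^{\varphi(\mathcal B)}\ge W_t(x)-\eta$.*

(ii) *The feedback policy satisfies $\log E\,e^{\varphi(\mathcal B)}\le W_t(x)+\eta$.*

PROOF. Define
$$\Phi_t^\pm(x,i):=\max_{\lambda\in Z}\Big\{\lambda\cdot x+V_t(\lambda)+u(\beta^t\lambda,i)\mp\frac\varrho2|\lambda|^2\Big\},$$
$$d_t:=DL\beta^t(1-\beta),\qquad e_t:=d_t+\frac{M'^2\beta^{2t}}{2\varrho}.$$
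Write $r$ for $r(i,a,j)$. By Lemma 1.1, for $\lambda,\lambda'\in Z$,
$$\big|\beta^t(\lambda'-\lambda)\cdot r+u(\beta^{t+1}\lambda',j)-u(\beta^t\lambda,j)\big|\le M'\beta^t|\lambda'-\lambda|+d_t. \tag{2.4}$$

For any action $a$ and any $\lambda'\in Z$, equation (1.2) and inequality (2.4) with $\lambda=\lambda'$ give
$$\log\sum_jq_{ij}(a)e^{\Phi^-_{t+1}(x+\beta^tr,\,j)}\ge\lambda'\cdot x+V_{t+1}(\lambda')+\Lambda(\beta^t\lambda')+u(\beta^t\lambda',i)+\frac\varrho2|\lambda'|^2-d_t .$$
Let $\lambda$ attain $\Phi_t^-(x,i)$, and average over a random $\lambda'$ attaining (2.2) at $\lambda$. The average of the right side is at least
$$\Phi_t^-(x,i)+E\Big[\frac\varrho2|\lambda'-\lambda|^2-D\beta^t|\lambda'-\lambda|\Big]-d_t .$$
Hence, for every action $a$,
$$\log\sum_jq_{ij}(a)e^{\Phi^-_{t+1}(x+\beta^tr,\,j)}\ge\Phi^-_t(x,i)-e_t. \tag{2.5}$$

Next let $\ell=\ell_t(x)$, and let $F$ be the maximum in (2.3). By strong concavity, the expression in braces in (2.3) is at most $F-\frac\varrho2|\lambda-\ell|^2$. With (2.4), this gives
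$$\Phi^+_{t+1}(x+\beta^tr,j)\le F+\beta^t\ell\cdot r+u(\beta^t\ell,j)+e_t .$$
For the feedback action $a$, equation (1.2) and the inequality $V_t\ge\Lambda(\beta^t\cdot)+V_{t+1}$ now give
$$\log\sum_jq_{ij}(a)e^{\Phi^+_{t+1}(x+\beta^tr,\,j)}\le F+\Lambda(\beta^t\ell)+u(\beta^t\ell,i)+e_t\le\Phi_t^+(x,i)+e_t. \tag{2.6}$$

Iterate (2.5) and (2.6) up to a time $T$, and let $T\to\infty$. At the starting time, $\Phi_t^-\ge W_t-DL$ and $\Phi_t^+\le W_t+DL$. At time $T$, uniformly,
$$\Phi_T^-\le\varphi+\varrho L^2/2+o(1),\qquad\Phi_T^+\ge\varphi-\varrho L^2/2-o(1).$$
In each direction the total error is at most
$$DL+\sum_se_s+\frac{\varrho L^2}2\le2DL+\frac{M'^2H}{2\varrho}+\frac{\varrho L^2}2\le\eta.\qquad∎$$

We return to $\varphi_0,\dots,\varphi_k$. For a probability vector $p=(p_0,\dots,p_k)$, let
$$U(p):=\max E\Big[\sum_{t\ge0}\Lambda(\beta^t\lambda_t)+b\Big].$$
The maximum is over multipliers accompanied by a random index $\iota$ of law $p$, with $(\lambda_\infty,b)\in\mathcal A_\iota$. For $c\in\mathbf R^{k+1}$, put
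$$\Gamma(c):=\max_p\{U(p)-p\cdot c\},\qquad\mathcal L(\pi,p):=\sum_{l=0}^kp_l\,(J_l(\pi)-c_l).$$
These maxima are attained by the compactness argument of Lemma 2.1. Let $\pi^c$ be the feedback policy of
$$\mathcal A^c:=\bigcup_l\{(\lambda,b-c_l):(\lambda,b)\in\mathcal A_l\},$$
and put $\eta_k:=\eta+\log(k+1)$.

THEOREM 2.1. *Under Assumptions 1 and 2, let $0<\beta<1$ and $c\in\mathbf R^{k+1}$, and let $p^*$ attain $\Gamma(c)$. Then*
$$\mathcal L(\pi^c,p)-\eta_k\le\Gamma(c)\le\mathcal L(\pi,p^*)+\eta_k$$
*for all $\pi\in\Pi$ and all probability vectors $p$. In particular,*
$$\Big|\inf_{\pi\in\Pi}\max_l\,(J_l(\pi)-c_l)-\Gamma(c)\Big|\le\eta_k. \tag{2.7}$$
*Moreover, for all $\pi$ and $p$,*
$$\sum_lp_lJ_l(\pi)\ge U(p)-\eta_k. \tag{2.8}$$

PROOF. The set $\mathcal A^c$ represents $\varphi^c=\max_l(\varphi_l-c_l)$. Label the terminal point of a multiplier by a member of the union that contains it. This shows that $W_0(0)=\Gamma(c)$ for $\mathcal A^c$. Since
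$$\max_le^{\varphi_l-c_l}=e^{\varphi^c}\le\sum_le^{\varphi_l-c_l},$$
Lemma 2.2 gives, for every $\pi$,
$$\max_l(J_l(\pi^c)-c_l)\le\Gamma(c)+\eta,\qquad\max_l(J_l(\pi)-c_l)\ge\Gamma(c)-\eta_k .$$
The first inequality gives the left half of the saddle-point relation. The second holds for every $c$, and the choice $c_l=J_l(\pi)$ turns it into (2.8). Taking $p=p^*$ in (2.8) gives the right half. ∎

Under a Slater condition, the constraints can be met exactly.

COROLLARY 2.1. *In the setting of Theorem 2.1, suppose that some $\bar\pi$ satisfies $J_l(\bar\pi)\le c_l-\sigma$ for $1\le l\le k$, where $\sigma\ge2\eta_k$. Let $J^*$ be the infimum of $J_0$ over feasible policies, and put*
$$\hat J:=\sup_{p:\,p_0>0}\frac1{p_0}\Big(U(p)-\sum_{l\ge1}p_lc_l\Big).$$
*There is a feasible feedback policy $\pi$ such that $J^*$, $\hat J$ and $J_0(\pi)$ differ by at most $4\eta_k(1+LMH/\sigma)$. This is $O(\sqrt H)$ when $k$ is fixed and $\sigma$ is of order $H$.*

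PROOF. The function
$$\zeta(s):=\inf\{z:\Gamma(z,c_1+s,\dots,c_k+s)\le0\}$$
is convex, nonincreasing and bounded below. By (2.8),
$$\zeta(\eta_k)\le J^*+\eta_k,\qquad\zeta(\eta_k-\sigma)\le J_0(\bar\pi)+\eta_k .$$
In particular $\zeta(0)$ is finite, so it equals $\hat J$.

When $\zeta(s)$ is finite, the feedback policy for $(\zeta(s),c_1+s,\dots,c_k+s)$ has $J_0\le\zeta(s)+\eta_k$. For $s=-\eta_k$ it is feasible, and we take it as $\pi$. All three numbers then lie in $[\zeta(\eta_k)-\eta_k,\ \zeta(-\eta_k)+\eta_k]$.

Since $J_0$ varies by at most $2LMH$ over $\Pi$, we have $\zeta(\eta_k-\sigma)-\zeta(\eta_k)\le2LMH+2\eta_k$. By convexity,
$$\zeta(-\eta_k)-\zeta(\eta_k)\le\frac{2\eta_k}\sigma\,(2LMH+2\eta_k),$$
which gives the claim. ∎

PROPOSITION 2.1. *The order $\sqrt H$ in (2.7) cannot be improved under Assumptions 1 and 2, even for $d=k=1$ and exponential utilities.*

PROOF. Let $S=\{-1,1\}$, $A(i)=[1,4]$, $q_{ij}(a)=1/2$ and $r(i,a,j)=a(j-1/2)$. The convex function $f(z)=\log\cosh z-z/2$ has its minimum $-\kappa$ at $z^*=\frac12\log3$. Here $u=0$, while $\Lambda(\theta)=f(4\theta)$ on $[0,z^*/4]$ and $\Lambda=-\kappa$ on $[z^*/4,z^*]$. So $\Lambda$ is convex on $[0,z^*]$.

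Take $\varphi_l(x)=\delta_lx$ with $\delta_0=z^*/2$ and $\delta_1=z^*$, and take $c_l=\sum_t\Lambda(\beta^t\delta_l)$. Jensen's inequality gives $\Gamma(c)=0$.

Let $n=\lfloor H/2\rfloor$, so that $\beta^t\ge1/2$ and $\Lambda(\beta^t\delta_l)=-\kappa$ for $t<n$. Conditioning at time $n$ shows that every policy satisfies
$$\sum_le^{J_l(\pi)-c_l}\ge E_\pi\exp\big(\max_l\delta_l\mathcal B_n+\kappa n\big).$$
Let $Q$ keep the policy but give probability $3/4$ to $j=1$ in each of the first $n$ transitions. Its relative entropy is $\kappa n$, and $E_Q\mathcal B_n=0$. By Jensen's inequality, the logarithm of the right side is at least
$$E_Q\max_l\delta_l\mathcal B_n=\tfrac14z^*E_Q|\mathcal B_n|.$$
Under $Q$, $(\mathcal B_t)_{t\le n}$ is a martingale with increments bounded by $6$ and conditional variances at least $3/16$. Thus $E_Q\mathcal B_n^2\ge3n/16$, and $E_Q\mathcal B_n^4=O(n^2)$ by Azuma's inequality. By Hölder's inequality, $E_Q|\mathcal B_n|$ is at least a positive constant times $\sqrt n$. ∎

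## 3. CHARACTERIZATION OF THE LIMIT IN THE EXPONENTIAL CASE

Let $\varphi_l(x)=\delta_l\cdot x$, with $\mathcal A_l=\{(\delta_l,0)\}$. Define
$$\bar U(p):=\sup E\int_0^\infty\Lambda(e^{-\tau}\lambda_\tau)\,d\tau,\qquad\bar\Gamma(w):=\sup_p\{\bar U(p)-p\cdot w\}.$$
The first supremum is over right-continuous martingales $\lambda_\tau=E(\delta_\iota\mid\mathcal F_\tau)$, in arbitrary filtrations, with $\iota$ of law $p$. Put also
$$G(\theta):=\int_0^1\Lambda(s\theta)\,\frac{ds}s .$$
For $N\ge1$ and $s_n=(n/N)^2$, define on the convex hull of the $\delta_l$
$$v_0(\lambda):=\max\Big\{-p\cdot w:\sum_lp_l\delta_l=\lambda\Big\},\qquad v_n:=\operatorname{cav}\big[v_{n-1}+G(s_n\,\cdot)-G(s_{n-1}\,\cdot)\big]. \tag{3.1}$$

THEOREM 3.1. *Under Assumption 1, let $|\delta_l|\le L$ for all $l$. For every $\beta$ and every $w\in\mathbf R^{k+1}$,*
$$\Big|\inf_\pi\max_l\big\{(1-\beta)\log E_\pi e^{\delta_l\cdot\mathcal B}-w_l\big\}-\bar\Gamma(w)\Big|\le\frac{\eta_k+4LM}H=O\big(\sqrt{1-\beta}\big).$$
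*Hence the bounds $w$ are attainable in the limit if and only if (1.1) holds for all $\iota$ and $(\lambda_\tau)$. Furthermore,*
$$0\le\bar\Gamma(w)-\max v_N\le8LM/N.$$

PROOF. Substitute $s=e^{-\tau}$, and write $\lambda(s)$ for $\lambda_\tau$. The integrand becomes $m_s(\lambda(s))$, where $m_s(\lambda)=\Lambda(s\lambda)/s$. For $s,s'$ in an interval $P\subset(0,1]$, Lemma 1.1 gives
$$|m_s(\lambda)-m_{s'}(\lambda)|\le2LM\,|P|/\sup P. \tag{3.2}$$

Take a partition of $(0,1]$ into left-open, right-closed intervals $P$, and take any martingale. In each $P$, choose a point $s_P$ at which the function $s'\mapsto E\int_Pm_s(\lambda(s'))\,ds$ is at least its average over $P$. The process equal to $\lambda(s_P)$ on $P$ is again an admissible martingale. By (3.2), its value falls short of the original value by at most
$$2LM\sum_P|P|^2/\sup P. \tag{3.3}$$

For $P_t=(\beta^{t+1},\beta^t]$, the quantity (3.3) equals $2LM/H$. Also $\Lambda(\beta^t\lambda)/H=|P_t|\,m_{\beta^t}(\lambda)$, so (3.2) gives
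$$\sum_t\sup_{|\lambda|\le L}\Big|\Lambda(\beta^t\lambda)-H\int_{P_t}m_s(\lambda)\,ds\Big|\le2LM. \tag{3.4}$$
Therefore $|U(p)-H\bar U(p)|\le4LM$, and the first assertion follows from (2.7).

For the intervals $(s_{n-1},s_n]$, the quantity (3.3) is at most $8LM/N$. By the argument for (2.2), the best value of a martingale that is constant on these intervals is $\max v_N$. ∎

For $d=1$, recursion (3.1) is a simple algorithm. Use a grid of mesh at most $L/N$ containing the $\delta_l$, and interpolate each $G(s_n\cdot)-G(s_{n-1}\cdot)$ linearly. This function is $M(s_n-s_{n-1})$-Lipschitz, so the total added error is at most $LM/N$. Each concave envelope takes linear time on the sorted grid. Thus $O(N(N+k))$ operations and evaluations of $G$ give $\bar\Gamma(w)$ within $9LM/N$. The discount factor does not appear, and the MDP enters only through $G$.

We next ask when a group has no conflict. Let $d=1$, and consider all risk-averse members with sensitivities in $[\delta',\delta'']$, where $\delta'<\delta''<0$. Put
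$$J_\delta(\pi):=\log E_\pi e^{\delta\mathcal B},\qquad J_\delta^*:=\inf_\pi J_\delta(\pi),\qquad R_\beta:=\inf_\pi\max_{\delta\in[\delta',\delta'']}\{J_\delta(\pi)-J^*_\delta\}.$$
Since $\Lambda$ is Lipschitz, the function
$$K(\theta):=\theta\Lambda'(\theta)-\Lambda(\theta)$$
is defined almost everywhere.

THEOREM 3.2. *Under Assumption 1 with $d=1$, suppose that for every $s\in(0,1)$,*
$$K(s\theta)\le K(\theta)\quad\text{for almost every }\theta\in[\delta',\delta'']. \tag{3.5}$$
*Then $R_\beta=O(\sqrt H)$. If this condition fails, then $\liminf_{\beta\to1}R_\beta/H>0$, and two members already force a loss of order $H$.*

PROOF. Take $L=|\delta'|$. Theorem 3.1 with $k=0$ gives $J^*_\delta=HG(\delta)+O(\sqrt H)$, uniformly in $\delta$.

Put $F_s(\theta)=G(\theta)-G(s\theta)$. Its derivative $(\Lambda(\theta)-\Lambda(s\theta))/\theta$ is Lipschitz on $[\delta',\delta'']$, and
$$F_s''(\theta)=\big(K(\theta)-K(s\theta)\big)/\theta^2\quad\text{almost everywhere}.$$
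So (3.5) says that $F_s$ is convex on the interval.

Suppose that every $F_s$ is convex, and take $\mathcal A=\{(\delta,-HG(\delta)):\delta'\le\delta\le\delta''\}$. Since $F_1=0$, Jensen's inequality gives, for any multiplier,
$$\sum_{t<T}E\big[F_{\beta^{t+1}}(\lambda_t)-F_{\beta^t}(\lambda_t)\big]\le\sum_{t<T}E\big[F_{\beta^{t+1}}(\lambda_{t+1})-F_{\beta^t}(\lambda_t)\big]\le EF_{\beta^T}(\lambda_\infty).$$
The right side tends to $EG(\lambda_\infty)$. By (3.4), it follows that $W_0(0)\le2LM$. By Lemma 2.2(ii), the feedback policy has $J_\delta\le HG(\delta)+\eta+2LM$ for all $\delta$ at once.

Suppose instead that some $F_s$ is not convex. There are $\delta_0,\delta_1$ in the interval and a convex combination $\theta=p_0\delta_0+p_1\delta_1$ with $F_s(\theta)>\sum_lp_lF_s(\delta_l)$. Use the martingale that equals $\theta$ before time $-\log s$ and $\delta_\iota$ from then on. It gives
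$$\bar U(p)\ge F_s(\theta)+\sum_lp_lG(s\delta_l)>\sum_lp_lG(\delta_l).$$
The claim follows from (2.8) and $|U-H\bar U|\le4LM$. ∎

By Jensen's inequality, $G'(\theta)=\Lambda(\theta)/\theta$ is nondecreasing for $\theta<0$, so $G$ is always convex there. A multiplier that does not move after time zero therefore yields only $EG(\lambda_0)\le EG(\delta_\iota)$. Such multipliers express Hölder's inequality $\sum_lp_lJ_{\delta_l}\ge J_{\sum_lp_l\delta_l}$, and they miss every conflict in Theorem 3.2.

EXAMPLE 3.1. Let $S=\{-1,1\}$ and $q_{ij}=1/2$. A bold action pays $\frac12+2j$, and a cautious action pays $j$. For $\gamma>0$,
$$\Lambda(-\gamma)=\min\{\log\cosh2\gamma-\gamma/2,\ \log\cosh\gamma\}.$$
The function $\chi(z)=z\tanh z-\log\cosh z$ is strictly increasing for $z>0$. The ratio $(\log\cosh2\gamma-\log\cosh\gamma)/\gamma$ has derivative $(\chi(2\gamma)-\chi(\gamma))/\gamma^2$, and it increases from $0$ to $1$. So the bold action attains the minimum exactly when $\gamma\le\gamma^*$, for a unique $\gamma^*\approx0.37$.

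We have $K(-\gamma)=\chi(2\gamma)$ below $\gamma^*$ and $K(-\gamma)=\chi(\gamma)$ above it. Hence an interval of risk aversions can be served by one asymptotically optimal policy *if and only if it does not meet $(\gamma^*,2\gamma^*)$*.

For instance, the members with aversions $2\gamma^*$ and $4\gamma^*$ can both be served within $O(\sqrt H)$. Yet their own optimal policies turn bold at different times, about $H\log2$ and $H\log4$.

Every randomized Markov policy costs one of these two members a loss of order $H$. Indeed, let $\Lambda_a$ be the one-step logarithmic moment generating function of action $a$. Tilt the transition at time $t$ by $e^{\beta^t\delta r}$, leaving the policy unchanged. Jensen's inequality gives
$$J_\delta(\pi)-J_\delta^*\ge\sum_t\tilde E\big[\Lambda_{\Delta_t}(\beta^t\delta)-\Lambda(\beta^t\delta)\big].$$
When $0.3\le\beta^t\le0.4$, the two members prefer different actions by a fixed margin. Under both tilted laws, the state $1$ has probability bounded below. So each such $t$ adds a fixed amount to the sum of the two losses, and there are order $H$ such times.

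## 4. UTILITIES OF THE OPPOSITE SIGN

In [1], both $g$ and $h_1$ may be $\operatorname{sign}(\delta)e^{\delta x}$, with $\delta\ne0$ of either sign. A target for the objective with $\delta>0$, or a constraint with $\delta<0$, is a *lower* bound on an exponential moment. We therefore consider the system
$$J_l(\pi)\le c_l\quad(0\le l\le k),\qquad\log E_\pi e^{\psi_n(\mathcal B)}\ge c'_n\quad(1\le n\le k'). \tag{4.1}$$
The $\varphi_l$ are as in Assumption 2, and the $\psi_n$ are concave and $L$-Lipschitz. If there is no upper bound, add the trivial one with $\varphi_0=0$ and $c_0=0$.

In this section all $A(i)$ are finite. Constants, including those implied by $O(\cdot)$, depend only on the model and $L$.

Regard the triples $(i,a,j)$ with $q_{ij}(a)>0$ as the edges of a strongly connected directed graph on $S$. Let $\mathcal M$ be the polytope of probability vectors on the edges whose inflow and outflow agree at each state. For a nonnegative edge vector $\mu$, put $\mu(i,a)=\sum_j\mu(i,a,j)$ and
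$$r(\mu):=\sum\mu(i,a,j)\,r(i,a,j),\qquad I(\mu):=\sum\mu(i,a,j)\log\frac{\mu(i,a,j)}{\mu(i,a)\,q_{ij}(a)}.$$
The function $I$ is nonnegative, convex and positively homogeneous. On bounded sets, a change of $O(1/N)$ in $\mu$ changes $I$ by $O(\log(2N)/N)$.

Let $W_t$ be defined from $\mathcal A^c$. For a sequence $(\mu_t)$, write $x_t=\sum_{s<t}\beta^sr(\mu_s)$, and define
$$\Theta(\psi):=\sup_{\mu_0,\mu_1,\ldots\in\mathcal M}\Big\{\psi(x_\infty)-\sup_{t\ge0}\Big[W_t(x_t)^++\sum_{s\ge t}I(\mu_s)\Big]\Big\}. \tag{4.2}$$
This is a deterministic concave maximization. Its value is finite, because the invariant edge law of any stationary policy has $I=0$.

LEMMA 4.1. *There is a constant $C_1$ with the following property. For every $\mu\in\mathcal M$, $N\ge1$ and initial state $i$, some policy brings the sum of the first $N$ rewards within $C_1$ of $Nr(\mu)$ with probability at least $(2N)^{-C_1}e^{-NI(\mu)}$.*

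PROOF. Write $N\mu$ as a nonnegative combination of all the simple cycles of the graph. Round each coefficient up and add one. This gives a balanced integer vector $n$, positive on every edge, with $N\mu\le n\le N\mu+O(1)$. Choose a spanning tree directed towards $i$, and obtain $n'$ from $n$ by removing one copy of each tree edge.

At successive visits to $j$, the policy follows a fixed list containing $n'(j,a)$ copies of each action $a$. If $j\ne i$, it then uses the action of the tree edge leaving $j$. After that it acts arbitrarily.

Generate the transitions from independent sequences of draws, one for each pair $(j,a)$. Consider the event that, for every pair, the first $n'(j,a)$ draws have the counts $n'(j,a,\cdot)$, and that the next draw for each tree action follows its tree edge. By the lower bound for the probability of a type [16, Lemma 2.1.9], this event has probability at least
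$$(2N)^{-O(1)}e^{-I(n')}\ge(2N)^{-O(1)}e^{-NI(\mu)}.$$

On this event, the edges leaving each $j\neq i$ are ordered with the tree edge last. In a balanced directed multigraph, the walk from the root that follows such orders is an Euler circuit [17]. So the process traverses each edge $e$ exactly $n(e)$ times in its first $N+O(1)$ steps. This proves the claim. ∎

THEOREM 4.1. *Let Assumption 1 hold with finite action sets, and let $\varphi_l$ and $\psi_n$ be as above. There is a constant $C$ such that the following holds for every $\beta$, with*
$$\eta':=C\sqrt H\log^2(2H)+\log(k+1)+\log k'.$$

(i) *If some policy satisfies (4.1), then $\Gamma(c)\le\eta'$ and $\Theta(\psi_n)\ge c'_n-\eta'$ for all $n$.*

(ii) *If $\Gamma(c)\le0$ and $\Theta(\psi_n)\ge c'_n$ for all $n$, then some policy satisfies every inequality in (4.1) up to $\eta'$.*

PROOF. Let $N=\lceil\sqrt H\rceil$, and let $T$ be the least multiple of $N$ exceeding $H\log H$. Divide $[0,T)$ into blocks of length $N$.

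We shall twice use the following block estimate. Suppose that two sequences bounded by $M$ have sums differing by $O(1)$ on every block completed by time $t\le\infty$. Then their discounted sums up to $t$ differ by $O(\sqrt H)$. Indeed, a complete block starting at $s$ contributes $\beta^sO(1+N^2/H)$, and these factors $\beta^s$ sum to $O(\sqrt H)$. An incomplete block contributes $O(N)$, and the times from $T$ on contribute $O(1)$.

(i) The bound on $\Gamma(c)$ follows from (2.7). Let $P$ be the law of the process under the given policy. Fix $\psi=\psi_n$, and let $Q$ have density proportional to $e^{\psi(\mathcal B)}$ with respect to $P$. Let $\mu_t$ be the $Q$-law of $(X_t,\Delta_t,X_{t+1})$, so that $x_t=E_Q\mathcal B_t$.

Let $\kappa_t$ be the relative entropy of $Q$ with respect to $P$ on histories ending with $X_t$, and let $\kappa$ be the full relative entropy. The chain rule and Jensen's inequality give
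$$\kappa_t+\sum_{s\ge t}I(\mu_s)\le\kappa=E_Q\psi(\mathcal B)-\log E_Pe^{\psi(\mathcal B)}\le\psi(x_\infty)-c'_n.$$
By convexity of $W_t$, the entropy inequality and Lemma 2.2(i),
$$W_t(x_t)-\kappa_t\le\log E_Pe^{W_t(\mathcal B_t)}\le\eta+\log E_Pe^{\varphi^c(\mathcal B)}\le\eta_k.$$
Thus the expression in braces in (4.2), evaluated at $(\mu_t)$, is at least $c'_n-\eta_k$.

It remains to move the $\mu_t$ into $\mathcal M$. Their average over a block violates the balance equations by $O(1/N)$, since the imbalances telescope. By Hoffman's bound [18], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So the average lies within $O(1/N)$ of a point of $\mathcal M$. Use that point throughout the block, and use a point with $I=0$ from time $T$ on.

By the block estimate, each $x_t$ changes by $O(\sqrt H)$. By the convexity and continuity of $I$, each tail sum of $I$ increases by at most $O(N+(T/N)\log(2N))$. This proves (i).

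(ii) First take a single $\psi$. Choose $(\mu_t)$ within $1$ of the supremum in (4.2), and let $\kappa$ now denote its inner supremum. Let $\bar\mu_m\in\mathcal M$ be the average over block $m$. By convexity,
$$\kappa_0:=\kappa-\sum_mNI(\bar\mu_m)\ge0.$$

The policy starts a pursuit with probability $e^{-\kappa_0}$. During the pursuit, it uses in block $m$ the policy of Lemma 4.1 for $\bar\mu_m$. The block counts as a success if the event in that lemma occurs and an auxiliary coin agrees. The coin is chosen to make the conditional probability of success exactly $(2N)^{-C_1}e^{-NI(\bar\mu_m)}$.

The policy switches to the feedback policy of $\mathcal A^c$ at time $0$ if no pursuit starts. Otherwise it switches after the first failed block, or at time $T$ if all blocks succeed. Auxiliary coins can be absorbed into a policy in $\Pi$ by taking the conditional laws of the actions given the history.

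The probability that the pursuit is active at the start $t$ of a block is at most
$$\exp\Big(-\kappa+\sum_{s\ge t}I(\mu_s)\Big)\le e^{-W_t(x_t)}.$$
On that event, the block estimate and Lemma 2.1 give $W_{t+N}(\mathcal B_{t+N})\le W_t(x_t)+O(\sqrt H)$. By Lemma 2.2(ii), a switch at time $t+N$ therefore contributes at most $e^{O(\sqrt H)}$ to $Ee^{\varphi^c(\mathcal B)}$. A switch at time $0$ contributes at most $e^\eta$, because $W_0(0)=\Gamma(c)\le0$. Summing over the $T/N+1$ switching times gives $J_l\le c_l+O(\sqrt H)$ for every $l$.

All blocks succeed with probability $e^{-\kappa}(2N)^{-C_1T/N}$, and then $|\mathcal B-x_\infty|=O(\sqrt H)$. Hence
$$\log Ee^{\psi(\mathcal B)}\ge\Theta(\psi)-O\big(\sqrt H\log^2(2H)\big).$$

Finally, construct such a policy for each $\psi_n$ and choose one of them uniformly at time $0$. The upper bounds are preserved, and each lower bound loses at most $\log k'$. ∎

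Theorem 4.1 covers all four sign combinations in the exponential case of [1]. It also shows that, to leading order, lower bounds never conflict with one another.

These results have additive errors and do not give an exactly optimal policy for a fixed $\beta$. Reducible models, countable state spaces, and the best error bound for finite action sets are not settled here.
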